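# A Short Proof of the Performance Bound for Budgeted Multi-armed Multi-bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Pandey and Olston showed that any bandit policy making $f(N)$ expected mistakes in $N$ rounds yields a budget-aware advertisement policy that earns at least half the optimal revenue, less $O(f(N))$. Their proof runs the policy and the optimum on common random payoffs and sorts the rounds into three categories.

We give a proof that needs neither step. Every single execution of the policy already provides an upper bound on the optimal *expected* revenue, and the theorem is the average of this bound. The proof is self-contained, gives explicit constants, and covers any number of advertisements per query.

## 1 Introduction

A search engine that is paid per click can lose revenue in two ways. It may display a weak advertisement because it has not yet learned which ones attract clicks. It may also use up an advertiser's budget on queries that another advertiser could have served. Pandey and Olston [12] proved that a simple policy keeps both losses under control. This paper simplifies their proof.

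### 1.1 The Advertisement Problem

Queries arrive one at a time, and the search engine displays $C \geq 1$ advertisements with each. A click earns the advertiser's bid, subject to the advertiser's budget. Neither the click probabilities nor the future queries are known.

The policy BPOL of [12] runs a copy of an ordinary bandit policy POL for each query phrase. It restarts that copy whenever one of the phrase's advertisers runs out of money. Theorem 1 of [12] states that after $N$ queries

$$bpol(N) \geq opt(N)/2 - O(f(N)).$$

Here $bpol(N)$ is the expected revenue of BPOL, $opt(N)$ is that of the best policy that knows the queries and the click probabilities, and $f(N)$ is the expected number of mistakes of POL.

### 1.2 Bounding the Optimum from One Execution

The set of advertisers that BPOL exhausts is random. When the optimal policy is run on the same clicks, as in [12], this set is correlated with the optimal policy's payoffs. The proof in [12] therefore compares the two policies round by round, with a separate argument for each of three categories of rounds.

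However, $opt(N)$ is only a number, and to bound it we may divide the advertisers into two groups in any fixed way. We let BPOL finish, and use the division into advertisers that it did and did not exhaust. No policy can earn more from the first group than its budgets, which BPOL has essentially collected. The second group was available to BPOL throughout, so its advertisements were no better than the ones BPOL chose, except in rounds where BPOL erred. These two observations give Lemma 1, which takes the place of the coupling, the classification and the three bounds for the categories.

## 2 Related Work

The factor $1/2$ for greedy allocation with deterministic rewards is classical [9, 10]. So is the idea of charging exhausted budgets to the algorithm's own revenue, which also underlies Lemma 2 of [12]. Our count of restarts follows Lemma 4 of [12], and we prove it again here.

Several techniques handle stochastic rewards in neighboring models. Chan and Farias [3] derive the factor $1/2$ from two structural properties of the optimal value function. Udwani [14] constructs an auxiliary deterministic submodular instance. The primal-dual method [2, 5] passes through a linear relaxation and its dual. Cheung et al. [4] combine that method with learning, and for a different policy obtain a ratio that approaches $1-1/e$ for large inventories. Their dual solution is feasible on every sample path, so the idea that one execution can certify a bound is already present in that line of work. Our Lemma 1 can be read as weak duality with budget multipliers in $\{0,1\}$, a case in which no linear program is needed.

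The closest argument that we know is the analysis of greedy matching in the tutorial of Niazadeh and Udwani [11, Section 4.2], for known probabilities, unit capacities and $C=1$. Like ours, it treats the algorithm and the optimum independently and looks at the resources that survive to the end. It works through a general certificate system, defining two families of variables, bounding their sum, and verifying a covering inequality for each resource. Our proof bounds the whole optimum at once and needs none of those steps.

Slivkins [13] studies a single query phrase with one budget per advertisement, where the factor $1/2$ can be avoided.

## 3 Budgeted Multi-armed Multi-bandit Problem

### 3.1 Model and Policy

We use the model of [12]. There are finitely many bandit instances (query phrases), with $K$ arms (advertisements) in total. Each activation of arm $a$ independently produces a *payoff* equal to $r_a \in [0,r]$ with probability $p_a$, and to $0$ otherwise. The *mean* of the arm is $\mu_a = p_a r_a$, and for a set of arms $A$ we write $\mu(A)=\sum_{a\in A}\mu_a$.

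Each arm has a *type* (advertiser), and each type has a budget in $[0,\infty]$. Payoffs are credited to the policy as *reward*, except that the total reward from a type cannot exceed its budget.

Instances are invoked in an arbitrary order $S(1),\dots,S(N)$. At invocation $n$ a policy activates at most $C$ arms of instance $S(n)$ and then observes their payoffs. OPT is the best policy that knows $S$ and all the $p_a$. The decision to activate an arm is independent of the payoff that results. Hence, for every policy and every *fixed* set of arms $U$,

$$\mathbb{E}\big[\text{total payoff from } U\big] = \mathbb{E}\big[\text{sum of } \mu_a \text{ over all activations of arms } a \in U\big]. \tag{1}$$

**Policy BPOL:** Keep one copy of POL for each instance. When an instance is invoked:

1. Discard its arms whose budget is depleted. The arms not discarded so far are *available*.
2. If an arm has just been discarded, start the copy afresh on the available arms.
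3. Activate the $C$ available arms that the copy selects, or all of them if fewer remain.

A budget may count as depleted when it reaches zero, with the last payoff truncated, or as soon as it cannot cover the arm's reward. We use only two properties, which hold under both conventions:

- **(B1)** When an arm is discarded, its type has at most $r$ of its budget left.
- **(B2)** If a payoff is not credited in full, BPOL never activates that arm again.

An invocation is a *mistake* if some activated arm has a smaller mean than an available arm that was left out. Let $f(N)$ be the expected number of mistakes of POL in $N$ invocations without budgets, maximized over the arm sets on which POL may be started, that is, the subsets of the instances. (Counting each wrongly activated arm separately would only increase $f$.)

### 3.2 Performance Bound

For an execution of BPOL, let $A_n$ be the set of arms activated at invocation $n$, and define

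$$R = \text{total reward}, \qquad M=\sum_{n=1}^N \mu(A_n), \qquad W = \text{number of mistakes}.$$

Thus $bpol(N)=\mathbb{E}[R]$. We prove the next two lemmas in Section 3.3.

**Lemma 1** *In every execution of BPOL, $\;opt(N) \leq (R + Kr) + (M + CrW)$.*

**Lemma 2** *$\mathbb{E}[W] \leq K f(N)$.*

Averaging the first and inserting the second gives the theorem.

**Theorem 1** *For every POL, every $C\geq 1$, all budgets, and every sequence of $N$ invocations,*

$$bpol(N) \;\geq\; \frac{opt(N)}{2} - \frac{CKr}{2}\, f(N) - Kr.$$

**Proof:** By (1), $\mathbb{E}[M]$ is the expected total payoff of BPOL. By (B2), at most $r$ of each arm's total payoff goes uncredited. So $\mathbb{E}[M]\leq bpol(N)+Kr$, and

$$\begin{aligned} opt(N) &\leq \mathbb{E}[R] + Kr + \mathbb{E}[M] + Cr\,\mathbb{E}[W] \\ &\leq 2\, bpol(N) + 2Kr + CKr\, f(N). \qquad\blacksquare \end{aligned}$$

This is the bound $bpol(N)\geq opt(N)/2-O(f(N))$. As in [12], the $O(\cdot)$ absorbs an additive constant that does not depend on $N$, $S$ or the budgets.

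### 3.3 Proofs of the Lemmas

**Proof of Lemma 1:** Fix an execution of BPOL. Call a type *closed* if one of its arms was discarded in this execution, and let $U$ be the set of arms of the other types. From now on $U$, $R$, $M$, $W$ and the $A_n$ are constants. Run OPT with fresh payoffs.

There are at most $K$ closed types, and by (B1) BPOL collected all but at most $r$ of the budget of each. Their budgets therefore total at most $R+Kr$, and OPT cannot earn more than this from them.

Let $A$ be the set of arms in $U$ that OPT activates at invocation $n$. It has at most $C$ arms, all of which were available to BPOL at that invocation. So $\mu(A)\leq\mu(A_n)$ unless invocation $n$ was a mistake, and $\mu(A)\leq Cr$ in any case. Summing over $n$ and applying (1), OPT's expected reward from $U$ is at most $M+CrW$. ■

**Proof of Lemma 2:** Every restart shrinks the arm set, so an instance with $k$ arms has at most $k$ runs of POL on nonempty sets. Condition on the history up to the start of the $j$-th such run, if there is one. When the run ends, imagine continuing it on the same arms with fresh payoffs until it has had $N$ invocations. The extended run is an ordinary run of POL without budgets, so it makes at most $f(N)$ mistakes in expectation. These include all the mistakes of the actual run. Summing over $j \leq k$ and over the instances gives $Kf(N)$. ■

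## 4 Summary and Future Work

We derived the performance bound of Pandey and Olston by averaging one inequality that holds in every execution of their policy. The argument is the same for all $C \geq 1$, whereas [12] writes out the case $C=1$. Restarts enter only through Lemma 2, so any other bound on $\mathbb{E}[W]$ can be used instead. Appendix A does this for the policy BMIX of [12], which never restarts.

Policies that discount bids according to the remaining budget can beat the factor $1/2$ when budgets are large [4, 10]. It would be interesting to know whether such an improvement is possible when POL is an arbitrary black box with only a mistake bound.

## A Performance Bound for BMIX

Theorem 1 does not depend on this appendix. We include it to recover the application made in [12], namely that BMIX earns at least $opt(N)/2-O(\ln N)$. The proof is the standard argument for upper confidence bounds [1, 8], in the form used for changing sets of arms in [7, 13].

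BMIX discards arms as BPOL does, but keeps its statistics. At the $t$-th invocation of an instance, it activates the $C$ available arms of highest priority. An arm with $s$ earlier activations has priority

$$P_a = r_a\Big(\hat p_a(s)+\sqrt{2\ln t/s}\Big),$$

where $\hat p_a(s)$ is the fraction of those activations that paid off. If $s=0$, then $P_a=\infty$. Let $\Delta$ be the smallest positive difference between two means in the same instance. (If there is none, no mistake is possible.)

**Theorem 2** *For every $C\geq1$, BMIX satisfies $\mathbb{E}[W]\leq K\big(4+8r^2\ln N/\Delta^2\big)$.*

**Proof:** Fix an instance with $k$ arms. Draw the successive outcomes of each arm in advance, so that $\hat p_a(s)$ is defined for all $s \geq 1$. Call $t$ *accurate* if $|\hat p_a(s)-p_a|\leq\sqrt{2\ln t/s}$ for all $k$ arms and all $1\leq s\leq t$. Hoeffding's inequality [6] states that $\Pr\{|\hat p_a(s)-p_a|>\varepsilon\}\leq 2e^{-2s\varepsilon^2}$. By a union bound, the expected number of inaccurate $t$ is at most $\sum_{t\geq1} 2kt\cdot t^{-4}\leq 3k$.

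Suppose a mistake occurs at an accurate $t$. Then some arm $a$ is activated while an available arm $b$ with $\mu_b\geq\mu_a+\Delta$ is left out. Charge the mistake to $a$. If $a$ has $s\geq1$ earlier activations, then

$$\mu_a+2r\sqrt{2\ln t/s}\;\geq\; P_a\;\geq\; P_b\;\geq\;\mu_b\;\geq\;\mu_a+\Delta,$$

so $s\leq 8r^2\ln N/\Delta^2$. Each charge comes with a new activation of $a$, so each arm is charged at most $1+8r^2\ln N/\Delta^2$ times. Adding the inaccurate invocations and summing over the instances gives the claim. ■

Using Theorem 2 in place of Lemma 2 in the proof of Theorem 1 shows that the expected reward of BMIX is at least

$$\frac{opt(N)}{2}-CKr\Big(2+\frac{4r^2\ln N}{\Delta^2}\Big)-Kr.$$
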